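# Approximate Cross-Validation Is Consistent Exactly When the Data Are Low Rank Plus Orthogonal

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate cross-validation (ACV) replaces the $N$ refits of leave-one-out cross-validation by a formula evaluated at a single fit. In high dimensions, its known guarantees need either low-dimensional structure, such as approximate low rank, or Gaussian covariates. We find the exact condition. Call the covariates *low rank plus orthogonal* (LRO) if, once a subspace of dimension $o(N)$ is projected out, a typical datapoint is nearly orthogonal to all the others. For bounded i.i.d. covariates in any dimension, we prove that Newton-step ACV is consistent for $\ell_2$-regularized generalized linear models if and only if the covariates are LRO. When they are, consistency holds simultaneously for all response vectors and all regularization parameters bounded away from zero. When they are not, it fails already for logistic regression with coin-flip labels. The condition can be read from the off-diagonal entries of a ridge hat matrix. Approximate low rank turns out to be the exact condition for a second ACV method, the infinitesimal jackknife. Finally, for LRO designs with bounded operator norm and $O(N)$ features, we prove consistency for the elastic net, with no density or model assumption on the covariates or the responses.

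## 1 Introduction

Regression problems now routinely have as many features as observations. Leave-one-out cross-validation (LOOCV) is attractive in such problems, because holding out even a tenth of the data changes the fit noticeably. Its price is $N$ refits. Approximate cross-validation (ACV) avoids that price by correcting each fitted value with a formula involving one inverse Hessian (Pregibon, 1981; Beirami et al., 2017; Giordano et al., 2019; Rahnama Rad and Maleki, 2020). A user of ACV never sees the exact answer, and so needs to know beforehand for which data the formula can be trusted.

Two explanations for the accuracy of ACV in high dimensions are available. The first is that the problem is low dimensional in disguise. Stephenson and Broderick (2020) use sparsity, and Stephenson, Udell and Broderick (2020) argue that the error is governed by the approximate rank of the covariates. The second is that the covariates are Gaussian (Rahnama Rad and Maleki, 2020; Auddy et al., 2024; Bellec, 2025, 2026; Lin et al., 2026). The first explanation asks for few directions in the data and the second relies on many. Neither says when ACV fails. Appendix A reviews this work.

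We show that the two explanations are halves of one condition, and that this condition is necessary as well as sufficient. The covariates may do anything inside a subspace of dimension $o(N)$. Outside it, distinct datapoints must be nearly orthogonal. No other property of the distribution matters, and neither does the dimension. The one obstruction is a *rare feature*: a direction on which only a bounded number of datapoints, but more than one, have a large component. Our guarantee is uniform in the regularization parameter. It therefore also addresses a question of Stephenson, Udell and Broderick (2020) about the role of dimension and rank in model selection by ACV.

Three ideas drive the proofs. First, the fitted Hessian depends on all of the data, so we control every possible Hessian at once. A paving argument gives probability bounds small enough for the required union bound. Second, for the elastic net we must show that coordinates near the boundary of the active set are harmless. We deduce this from the i.i.d. structure alone, by resampling a vanishing fraction of the data. Third, for necessity we must rule out cancellation among the errors of the Newton step. We find a third derivative whose main terms all have one sign. Our results are asymptotic and, unlike the Gaussian results above, carry no rate.

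## 2 Background: two approximations to LOOCV

For each $N$, let $x,x_1,\dots,x_N$ be i.i.d. vectors in the unit ball of $\mathbb R^D$. Both $D$ and the distribution may depend arbitrarily on $N$. Let $X$ have rows $x_n^T$. Given responses $y_n$, we fit
$$\hat\theta=\arg\min_\theta F(\theta),\qquad F(\theta)=\sum_{n=1}^N f(x_n^T\theta,y_n)+\frac\lambda2\|\theta\|^2+\mu\|\theta\|_1,$$
with $\lambda>0$ and $\mu\ge0$. This is the usual high-dimensional scaling. If the loss is averaged and there are $D\asymp N$ features of order one, dividing the covariates by a multiple of $\sqrt N$ gives this form. It is enough that $\max_n\|x_n\|\le1$ with probability tending to one, since we can condition on that event.

Let $\hat\theta_{\setminus n}$ minimize the objective $F_{\setminus n}$ that omits term $n$, and put $\mathrm{LOO}_n=x_n^T\hat\theta_{\setminus n}$. Primes on $f$ denote derivatives in its first argument. Write
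$$z_n=x_n^T\hat\theta,\qquad g_n=f'(z_n,y_n),\qquad w_n=f''(z_n,y_n).$$
Let $\mathcal A$ be the support of $\hat\theta$ if $\mu>0$, and $[D]=\{1,\dots,D\}$ if $\mu=0$. Put $H=\lambda I+\sum_m w_mx_{m,\mathcal A}x_{m,\mathcal A}^T$ and $Q_n=x_{n,\mathcal A}^TH^{-1}x_{n,\mathcal A}$. The Newton-step and infinitesimal jackknife approximations to $\mathrm{LOO}_n$ are
$$\mathrm{NS}_n=z_n+\frac{g_nQ_n}{1-w_nQ_n},\qquad \mathrm{IJ}_n=z_n+g_nQ_n .$$
For $\mu>0$, the first is the active-set formula of Wang et al. (2018) and Rahnama Rad and Maleki (2020). We measure accuracy by
$$\mathrm{err}(\mathrm{NS})=\frac1N\sum_{n=1}^N\min\{1,|\mathrm{NS}_n-\mathrm{LOO}_n|\},$$
and likewise for IJ. A method is *consistent* if its error tends to zero in probability.

We call a loss *admissible* if $f(\cdot,y)$ is nonnegative and $C^3$ with $f''>0$, and there are a constant $L$ and a function $h(y)\ge f(0,y)$ such that
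$$|f'''|\le Lf'',\qquad f''+\log(1+|f'|/f'')\le L\,(f+h(y)).\tag{1}$$
The first inequality is the self-concordance condition of Bach (2010). The squared, logistic, Poisson and log-cosh losses are admissible (Appendix E).

## 3 Main results

Given a subspace $V$, write $x^\perp$ for the projection of $x$ onto its orthogonal complement.

**Definition.** The covariates are *approximately low rank* (ALR) if there are deterministic subspaces $V_N$ of dimension $o(N)$ with $\|x_1^\perp\|\to0$ in probability. They are *low rank plus orthogonal* (LRO) if there are such subspaces with
$$\max_{2\le m\le N}|\langle x_1^\perp,x_m^\perp\rangle|\to0\quad\text{in probability.}$$

ALR asks that a typical row of the residual Gram matrix be entrywise small. LRO exempts the diagonal entry. It is close in spirit to the approximate factor models of Chamberlain and Rothschild (1983).

**Theorem 1.** *Let $\mu=0$. The following are equivalent.*

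*(a) **Geometry.** The covariates are LRO.*

*(b) **No rare features.** There are subspaces $V_N$ of dimension $o(N)$, sets $G_N$ with $\Pr(x\in G_N)\to1$, and numbers $\eta_N\to0$ such that*
$$\Pr(x\in G_N,\ |v^Tx|>\eta_N)\le\eta_N/N\quad\text{for all }v\perp V_N\text{ with }\|v\|\le1.$$

*(c) **Hat matrix.** For some fixed $\nu>0$, or equivalently for every fixed $\nu>0$, the matrix $P=X(X^TX+\nu I)^{-1}X^T$ satisfies $\frac1N\sum_n\max_{m\ne n}|P_{nm}|\to0$ in probability.*

*(d) **Uniform consistency.** For every admissible loss and all constants $\lambda_0,K>0$,*
$$\sup_{\lambda\ge\lambda_0}\ \ \sup_{y:\ \sum_nh(y_n)\le KN}\mathrm{err}(\mathrm{NS})\to0\quad\text{in probability.}$$

*(e) **One test problem.** For logistic regression with fair coin-flip labels independent of $X$, NS is consistent at every fixed $\lambda>0$.*

In (d) the responses may be chosen by an adversary who has seen $X$. Condition (c) involves neither the responses nor the loss. A loss must be specified in (e), since NS is always exact for ridge regression.

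Our second theorem treats a nonsmooth penalty.

**Theorem 2.** *Fix $\lambda,\mu>0$ and an admissible loss with bounded $f''$. Let the pairs $(x_n,y_n)$ be i.i.d. with $\sup_N\mathbb Eh(y_1)<\infty$. Suppose the covariates are LRO, $D\le CN$, and $\Pr(\|X\|_{op}\le C)\to1$ for a constant $C$. Then NS is consistent.*

The covariates and responses may both be discrete, and the law of $y$ given $x$ is arbitrary. We assume nothing about sparsity or about stability of the active set.

The first corollary concerns model selection.

**Corollary 1.** *Let $\mu=0$, let the covariates be LRO, and take the loss and responses as in (d). Let $\mathrm{Err}(\cdot,y)$ be $1$-Lipschitz with values in $[0,1]$, and let $\mathrm{CV}(\lambda)=\frac1N\sum_n\mathrm{Err}(\mathrm{LOO}_n,y_n)$. If $\hat\lambda$ minimizes $\frac1N\sum_n\mathrm{Err}(\mathrm{NS}_n,y_n)$ over any set $\mathcal L\subseteq[\lambda_0,\infty)$, then $\mathrm{CV}(\hat\lambda)\le\inf_{\mathcal L}\mathrm{CV}+o_P(1)$.*

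This is immediate from (d), as the two criteria differ by at most $\mathrm{err}(\mathrm{NS})$. The second corollary identifies what approximate low rank is needed for.

**Corollary 2.** *Let $\mu=0$. If the covariates are ALR, then (d) holds for IJ. If they are not, then IJ is inconsistent for ridge regression with coin-flip responses $\pm1$, at every fixed $\lambda$.*

See Appendix E for a proof. Section 4 shows that (a), (b) and (c) are equivalent. Section 5 proves (b)$\Rightarrow$(d) and Theorem 2. The implication (d)$\Rightarrow$(e) is trivial, and Section 6 proves (e)$\Rightarrow$(a).

## 4 Hat matrices of LRO data

Condition (a) concerns only directions that are themselves datapoints. The following lemma upgrades it to all directions.

**Lemma 1.** *Let $0\preceq A\preceq I$, and let $G$ be a subset of the unit ball such that $\Pr(|x_0^TAx|>\eta)\le p$ for every $x_0\in G$. If $\epsilon^2\ge2\eta$ and $\|v\|\le1$, then $\Pr(x\in G,\ |v^TA^{1/2}x|>\epsilon)\le4p/\epsilon^2$.*

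*Proof.* Let $\mathcal C=\{x_0\in G: v^TA^{1/2}x_0>\epsilon\}$ and $t=\Pr(x\in\mathcal C)$. Then
$$\epsilon^2t^2\le\|\mathbb E[A^{1/2}x\,1_{x\in\mathcal C}]\|^2=\mathbb E[x_1^TAx_2\,1_{x_1,x_2\in\mathcal C}]\le\eta t^2+pt.$$
So $t\le2p/\epsilon^2$. Apply the same bound to $-v$. ∎

Appendix B.1 uses Lemma 1 to prove (a)$\Leftrightarrow$(b) and (c)$\Rightarrow$(b).

The matrix relevant to ACV involves the fitted weights $w_n$ and the active set. We treat all weights and sets together. For $\omega\in[0,\infty)^N$ and $\mathcal B\subseteq[D]$, let $\Pi$ be the coordinate projection onto $\mathcal B$, and put
$$B=\mathrm{diag}(\sqrt\omega)X,\qquad R=R(\omega,\mathcal B)=(I_N+B\Pi B^T)^{-1}.$$
Thus $I-R$ is a weighted hat matrix. Call row $n$ *$\eta$-flat* for $(\omega,\mathcal B)$ if $|R_{nm}|\le\eta$ for all $m\ne n$. Call it *strongly $\eta$-flat* if also $|(RB)_{nj}|\le\eta$ for all $j\in[D]$.

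**Proposition 1.** *Assume (b) and fix $C\ge1$. There is a sequence $\eta_N\to0$ such that the following hold with probability tending to one.*

1. *For every $\omega$ with $\sum_n\omega_n\le CN$, all but $\eta_NN$ rows are $\eta_N$-flat for $(\omega,[D])$.*
2. *Suppose also that $D\le CN$ and $\Pr(\|X\|_{op}\le C)\to1$. Then for every $\omega\in[0,C]^N$ and every $\mathcal B$, all but $\eta_NN$ rows are strongly $\eta_N$-flat for $(\omega,\mathcal B)$.*

See Appendix B.3 for a proof. Taking $\omega_n=1/\nu$ gives (b)$\Rightarrow$(c) for every $\nu$.

We will also use the bound
$$\|R(\omega,\mathcal B)-R(\omega',\mathcal B)\|_F\le\|\sqrt\omega-\sqrt{\omega'}\|.\tag{2}$$
It follows from $R-R'=R(B'-B)\Pi B'^TR'+RB\Pi(B'-B)^TR'$ and $\|RB\Pi\|_{op},\|R'B'\Pi\|_{op}\le1/2$.

## 5 Accuracy of ACV with LRO data

Dividing $F$ by $\lambda$ changes none of $\mathrm{LOO}_n$, $\mathrm{NS}_n$ and $\mathrm{IJ}_n$. So here and in Appendix C we take $\lambda=1$, with $f$ and $\mu$ rescaled. If $\sum_nh(y_n)\le KN$, then $F(\hat\theta)\le F(0)$ and (1) give
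$$\sum_n\big[w_n+\log(1+|g_n|/w_n)\big]\le L_1N,\qquad L_1=2LK\max(1,1/\lambda_0).\tag{3}$$

**A variational form of LOOCV.** Let $u=-X^Tg$ and $r(t)=t^2/2+\mu|t|$. Optimality says that $u_j\in\partial r(\hat\theta_j)$, so $\hat\theta_j$ is $u_j$ soft-thresholded at $\mu$. Define
$$\beta_m(t)=f(z_m+t,y_m)-f(z_m,y_m)-g_mt,\qquad\rho_j(t)=r(\hat\theta_j+t)-r(\hat\theta_j)-u_jt,$$
$$\Psi_n(s)=\max_\Delta\Big\{s\,x_n^T\Delta-\sum_{m\ne n}\beta_m(x_m^T\Delta)-\sum_j\rho_j(\Delta_j)\Big\}.\tag{4}$$
At $s=g_n$ the expression in braces equals $F_{\setminus n}(\hat\theta)-F_{\setminus n}(\hat\theta+\Delta)$. By strong convexity, $\Psi_n$ is convex with a $1$-Lipschitz derivative that vanishes at zero, and
$$\mathrm{LOO}_n=z_n+\Psi_n'(g_n).$$
The quadratic counterpart of (4) is
$$q_n(\omega,\mathcal B)=\max_{d=\Pi d}\Big\{2x_n^Td-\sum_{m\ne n}\omega_m(x_m^Td)^2-\|d\|^2\Big\}\in[0,1].\tag{5}$$
It is nonincreasing in $\omega$ and nondecreasing in $\mathcal B$. The Sherman–Morrison formula gives
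$$R_{nn}=\frac1{1+\omega_nq_n(\omega,\mathcal B)},\qquad\mathrm{NS}_n=z_n+g_nq_n(w,\mathcal A).\tag{6}$$
We will trap $\Psi_n$ between two nearby quadratics.

**The two quadratics.** Fix $\delta\in(0,1)$, put $\Lambda=L_1/\delta$, and let
$$T=\{n:\ |g_n|\ge\delta,\ \ w_n+\log(1+|g_n|/w_n)\le\Lambda\}.$$
Both $\mathrm{LOO}_n$ and $\mathrm{NS}_n$ lie within $|g_n|$ of $z_n$. By (3), the rows outside $T$ therefore contribute at most $3\delta$ to the error. For $n\in T$ we have $c_0\le w_n\le\Lambda$ and $|g_n|\le s_0-1$, where $c_0=\delta e^{-\Lambda}$ and $s_0=\Lambda e^\Lambda+1$.

Fix $0<a\le\min(c_0,e^{-Ls_0})$. If $w_m\ge a$, set $\omega^{lo}_m=\omega^{hi}_m=w_m$. Otherwise set $\omega^{lo}_m=ae^{Ls_0}$ and $\omega_m^{hi}=0$. If $\mu=0$, set $\mathcal A^{lo}=\mathcal A^{hi}=[D]$. If $\mu>0$, take a positive sequence $\epsilon_N$ and set
$$\mathcal A^{lo}=\{j:|u_j|>\mu+\epsilon_N\},\qquad\mathcal A^{hi}=\{j:|u_j|\ge\mu-\epsilon_N\}.$$
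Write $q_n^{lo}=q_n(\omega^{lo},\mathcal A^{lo})$ and $q_n^{hi}=q_n(\omega^{hi},\mathcal A^{hi})$. Then $q_n^{lo}\le q_n(w,\mathcal A)\le q_n^{hi}$.

**Lemma 2.** *Let $\eta_N\to0$, with $\eta_N/\epsilon_N\to0$ if $\mu>0$. Suppose $n\in T$ is $\eta_N$-flat, strongly so if $\mu>0$, for both $(\omega^{lo},\mathcal A^{lo})$ and $(\omega^{hi},\mathcal A^{hi})$. Then for $|s|\le s_0$,*
$$q_n^{lo}s^2/2-o(1)\le\Psi_n(s)\le q_n^{hi}s^2/2+o(1).$$
*The $o(1)$ terms do not depend on $n$ or on the data.*

See Appendix C.1 for a proof.

Suppose a differentiable convex function is within $E$ of $qs^2/2$ on $[g-\delta,g+\delta]$, with $0\le q\le1$. Comparing difference quotients shows that its derivative at $g$ is within $\delta/2+2E/\delta$ of $qg$. So on the event of Proposition 1,
$$\mathrm{err}(\mathrm{NS})\le4\delta+\frac{s_0^2}{\delta N}\sum_{n\in T}(q_n^{hi}-q_n^{lo})+o(1).\tag{7}$$

Small weights hardly matter. Suppose $\omega$ and $\omega'$ agree with $w$ wherever $w_m\ge a$, and are at most $ae^{Ls_0}$ elsewhere. By (6) and (2),
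$$\frac1N\sum_{n\in T}|q_n(\omega,\mathcal B)-q_n(\omega',\mathcal B)|\le\frac{(1+\Lambda)^2}{c_0N}\sum_n|R_{nn}-R'_{nn}|\le C_\delta\sqrt a,\tag{8}$$
where $C_\delta$ denotes a constant that does not depend on $a$ or $N$.

*Proof of (b)$\Rightarrow$(d).* For $\mu=0$, (7) and (8) give $\mathrm{err}(\mathrm{NS})\le4\delta+C_\delta\sqrt a+o(1)$. The event of Proposition 1(1), with $C=L_1+1$, depends only on $X$. Hence the bound holds for all responses and all $\lambda\ge\lambda_0$ at once. Let $N\to\infty$, then $a\to0$, then $\delta\to0$. ∎

For $\mu>0$ it remains to handle the coordinates in $\mathcal A^{hi}\setminus\mathcal A^{lo}$. We do not claim that there are few of them. We show that they have little effect.

**Proposition 2.** *Assume the hypotheses of Theorem 2. Enlarge $C\ge1$ so that it also bounds $f''$, and take $\eta_N$ from Proposition 1(2). There is a sequence $\epsilon_N$ with $\eta_N/\epsilon_N\to0$ such that, for fixed $\delta$ and $a$ and for $\omega_m=\max(w_m,a)$,*
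$$\frac1N\sum_{n\in T}\big[q_n(\omega,\mathcal A^{hi})-q_n(\omega,\mathcal A^{lo})\big]\le\sqrt a\,\Xi_N+o_P(1),$$
*where $\Xi_N=O_P(1)$ does not depend on $a$.*

See Appendix C.2 for a proof. The idea is to resample a small part of the data. At a suitable scale, almost all coordinates that were at the boundary of the active set stay there. The change in the fit then approximately solves two linear systems, one treating these coordinates as active and one treating them as inactive. This forces the two systems to give nearly the same $q_n$.

*Proof of Theorem 2.* With $K=1+\sup_N\mathbb Eh(y_1)/\delta$, (3) holds with probability at least $1-\delta$. On that event, (7), (8) and Proposition 2 give $\mathrm{err}(\mathrm{NS})\le4\delta+C_\delta\sqrt a\,(1+\Xi_N)+o_P(1)$. Take limits in the same order as before. ∎

## 6 Failure of ACV without LRO structure

**Proposition 3.** *Suppose the covariates are not LRO. For logistic regression with $\mu=0$ and fair coin-flip labels, $\limsup_N\mathbb E\,\mathrm{err}(\mathrm{NS})>0$ at every sufficiently large fixed $\lambda$.*

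This proves (e)$\Rightarrow$(a). See Appendix D for a proof. There we follow the prediction $\zeta(s)$ at $x_1$ when the loss of point 1 is replaced by a linear term of slope $-s$. The Newton step extrapolates $\zeta$ along a tangent line. The second derivative of $\zeta$ is a sum of terms of both signs, but its third derivative is essentially a sum of fourth powers. One datapoint that overlaps with $x_1$ bounds this sum from below. The tangent line then cannot be accurate for both values of $y_1$.

## 7 Examples

**Factor models.** Let $x=x'+x''$, where $x'$ lies in a subspace of dimension $o(N)$, and suppose that for some fixed $p>0$,
$$N\sup_{\|v\|\le1}\mathbb E|v^Tx''|^p\to0.\tag{9}$$
Then (b) holds by Markov's inequality. The two parts may be dependent. Condition (9) holds if the one-dimensional marginals of $\sqrt N x''$ have a uniformly bounded moment of some order above two. This includes the usual Gaussian designs, but it requires neither independent coordinates nor concentration of quadratic forms.

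**Kernels.** The proof of Theorem 1 applies unchanged in a separable Hilbert space. Let $x$ be the feature vector of a uniform point $\xi$ on the unit sphere of $\mathbb R^d$, for the kernel $\sum_{k\ge0}c_k\langle\xi,\xi'\rangle^k$ with $c_k\ge0$ and $\sum_kc_k\le1$. After the constant feature is removed, inner products are at most $|\langle\xi,\xi'\rangle|$ in absolute value. So (a) holds whenever $d/\log N\to\infty$. This justifies ACV for kernel logistic regression (Cawley and Talbot, 2008) in that whole range.

**Sparse rows.** Let $D\asymp N$, and let $x$ have $k$ nonzero entries, at uniformly random positions and with independent symmetric values $\pm k^{-1/2}$. Then the covariates are LRO if and only if $k\to\infty$, however slowly (Appendix E).

The failure is explicit for $k=1$ and $D=N$. Consider logistic regression with coin-flip labels. With probability tending to $1/(2e)$, point 1 shares its feature with exactly one other point, and their labels pull in opposite directions. Then $|\mathrm{NS}_1|=2/(4\lambda+1)$, whereas $t=|\mathrm{LOO}_1|$ solves $\lambda t=1/(1+e^t)$. These differ at every $\lambda$, and the difference is unbounded as $\lambda\to0$.

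This example also shows why the low-rank part must be removed by a projection. By the Johnson–Lindenstrauss lemma, as used by Udell and Townsend (2019), every Gram matrix of unit vectors is entrywise within $\epsilon$ of a matrix of rank $O(\epsilon^{-2}\log N)$. Entrywise low rank therefore says nothing about ACV.

## 8 Conclusions

For $\ell_2$-regularized generalized linear models, the infinitesimal jackknife is consistent exactly on approximately low-rank data. The Newton step is consistent exactly on data that are low rank plus orthogonal. Two questions remain. One is to obtain rates in terms of the statistic in Theorem 1(c). The other is to extend Theorem 2 to designs with unbounded operator norm, and to the lasso without a ridge term.

## A Earlier guarantees for ACV

Giordano et al. (2019) and Wilson et al. (2020) give deterministic error bounds that vanish in fixed dimension. Stephenson, Udell and Broderick (2020) show that exactly low-rank problems inherit the low-dimensional error, and give computable bounds for ALR data. Those bounds depend on the norms of the covariates and do not vanish in our scaling. Rubinstein and Hopkins (2026) give sharper deterministic bounds under local curvature conditions, and evaluate them for Gaussian logistic regression with $D\ll\sqrt N$.

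For $D\asymp N$, Rahnama Rad and Maleki (2020) treat smooth penalties, and Auddy et al. (2024) treat the elastic net. Lin et al. (2026) obtain a nearly $N^{-1/2}$ rate for block-separable penalties. Bellec (2025, 2026) obtains the rate $N^{-1/2}$ for general strongly convex penalties. All of these works assume Gaussian covariates and a linear or single-index response. They are stronger than our results in giving rates, and the last three cover more penalties.

The importance of coordinates near the boundary of the active set is due to Auddy et al. (2024) and Lin et al. (2026), who bound their number by anti-concentration. Proposition 2 replaces that step. We know of no earlier necessary and sufficient condition for consistency of either method.

## B Proofs from Section 4

### B.1 Conditions (a), (b) and (c)

**(b)$\Rightarrow$(a).** Condition on $x_m$ and apply (b) with $v=x_m^\perp$. A union bound gives
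$$\Pr\big(\max_{m\ge2}|x_1^Tx_m^\perp|>\eta_N\big)\le\Pr(x_1\notin G_N)+\eta_N.$$

**(a)$\Rightarrow$(b).** Choose $\eta\to0$ such that the maximum in (a) exceeds $\eta$ with probability at most $\eta^2$. Let $p(x_0)=\Pr(|x_0^Tx^\perp|>\eta)$, and let $G$ be the set of $x_0$ in the unit ball with $1-(1-p(x_0))^{N-1}\le\eta$. By Markov's inequality, $\Pr(x\notin G)\le\eta$. On $G$ we have $p\le4\eta/N$ for large $N$. Apply Lemma 1 with $A$ the projection onto $V_N^\perp$ and $\epsilon=\eta^{1/4}$. It bounds $\Pr(x\in G,\ |v^Tx|>\eta^{1/4})$ by $16\sqrt\eta/N$, which gives (b).

**(c)$\Rightarrow$(b).** Each row of $P$ has at most $\epsilon^{-2}$ entries of absolute value above $\epsilon$. So (c) and exchangeability give $N\Pr(|P_{12}|>\epsilon)\to0$ for each $\epsilon>0$.

Let $A=\nu(\nu I+\sum_{m\ge3}x_mx_m^T)^{-1}$. The leading $2\times2$ block of $I-P$ is the inverse of $I_2+\nu^{-1}(x_n^TAx_m)_{n,m\le2}$. Hence $|x_1^TAx_2|\le\nu(1+1/\nu)^2|P_{12}|$. Since $A$ is independent of $(x_1,x_2)$, there are $\eta\to0$ and a fixed realization of $A$ with $\Pr(|x_1^TAx_2|>\eta)\le\eta^2/N$. The set $G$ of $x_0$ with $\Pr(|x_0^TAx|>\eta)\le\eta/N$ then has probability at least $1-\eta$.

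Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue below $\eta^{1/4}$. Since $\sum_m\|x_m\|^2\le N$, we have $\dim V\le N/(\nu(\eta^{-1/4}-1))=o(N)$. Any $v\perp V$ with $\|v\|\le1$ equals $A^{1/2}v'$ with $\|v'\|\le\eta^{-1/8}$. Lemma 1 with $\epsilon=\eta^{1/4}$ gives $\Pr(x\in G,\ |v^Tx|>\eta^{1/8})\le4\sqrt\eta/N$. ∎

### B.2 Fixed test vectors

Call a probability *superexponentially small* if it is at most $e^{-A_NN}$ for some $A_N\to\infty$.

**Lemma 3.** *Assume (b) and fix $C,\epsilon,\delta>0$. Fix a set $S\subseteq[N]$ with $|S|\ge\delta N$, numbers $a_n\in[0,C]$, and vectors $v_1,\dots,v_J$ with $J\le CN$ and $\|v_j\|\le C$. Consider the event that, for some injection $\pi:S\to[J]$, the matrix $M=(a_nx_n^Tv_{\pi(m)})_{n,m\in S}$ satisfies*
$$\min_n|M_{nn}|\ge\epsilon,\qquad\|M\|_F^2\le CN.$$
*Its probability is superexponentially small, uniformly in $S$, the $a_n$ and the $v_j$.*

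*Proof.* Condition (b) survives enlarging $V_N$, and we first enlarge it. Let $k_0=\max(1,\dim V_N)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbb E[x^\perp x^{\perp T}]$, padded with zeros. They sum to at most one, while $\sum_{k_0\le k\le\sqrt{k_0N}}1/k\to\infty$. So some $k$ in this range has $k\sigma_k\to0$. Add the top $k$ eigenvectors to $V_N$, and put $d=2k$. For the new subspace,
$$\dim V_N\le d=o(N),\qquad d\sigma\to0,\quad\text{where }\sigma=\|\mathbb E[x^\perp x^{\perp T}]\|_{op}.$$

Let $t=\sqrt{d\sigma}+1/N$. Call $x$ *exceptional* if
$$x\notin G_N,\quad\text{or}\quad\max_j|v_j^Tx^\perp|>C\eta_N,\quad\text{or}\quad\sum_j(v_j^Tx^\perp)^2>tN/d.$$
This has probability at most $p_N=\Pr(x\notin G_N)+C\eta_N+C^3d\sigma/t$, which tends to zero. So the probability that $S$ contains at least $\delta N/2$ exceptional points is at most $2^Np_N^{\delta N/2}$. This is superexponentially small.

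Suppose there are fewer, and that the event in the lemma occurs. Delete the rows and columns of $M$ indexed by exceptional points. Write what remains as $M^V+M^\perp$, by splitting each $x_n$ along $V_N$ and its complement. For large $N$, the entries of $M^\perp$ are at most $\epsilon/2$ in absolute value. As $\pi$ is injective, $\|M^\perp\|_F^2\le C^2tN^2/d$. The matrix $M^V$ has rank at most $d$. Writing $\|\cdot\|_*$ for the nuclear norm, we get
$$\frac{\epsilon\delta N}4\le\sum_n|M^V_{nn}|\le\|M^V\|_*\le\sqrt d\,\|M^V\|_F\le\sqrt{CdN}+CN\sqrt t=o(N).$$
This is impossible for large $N$. ∎

### B.3 Proof of Proposition 1

We use the paving theorem of Marcus et al. (2015). It states that for every $\kappa>0$ there is an integer $r(\kappa)$ with the following property. The index set of any Hermitian matrix $M$ with zero diagonal can be split into $r(\kappa)$ parts $S$, each with $\|M_{SS}\|_{op}\le\kappa\|M\|_{op}$. We need only one large part, a statement that goes back to Bourgain and Tzafriri (1991).

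We prove both parts together. In part 2 we work on the event $\|X\|_{op}\le C$, and "flat" means strongly flat. By a *target* we mean a basis vector $e_m\in\mathbb R^N$ or, in part 2, a column $Be_j$. Targets are distinguished by their indices, and they have norm at most $C_1=C^2$. Row $n$ fails to be $\epsilon$-flat exactly when $|(R\chi)_n|>\epsilon$ for some target $\chi$ other than the basis target $e_n$.

**Reduction to fixed weights.** Round each $\sqrt{\omega_n}$ down to a multiple of a constant $\kappa_0\in(0,1)$. By (2), all but $\kappa_0N$ rows of $R$ move by at most $\sqrt{\kappa_0}$ in norm. In those rows, each $(R\chi)_n$ moves by at most $2C_1\sqrt{\kappa_0}$, allowing for the change in $\chi$.

Since $\sum_n\sqrt{\omega_n}\le\sqrt CN$, there are at most $2^{N(1+\sqrt C/\kappa_0)}$ rounded weight vectors. There are at most $2^{CN}$ sets $\mathcal B$ to consider. So it suffices to prove the following for each fixed $\epsilon,\delta\in(0,1)$: uniformly over deterministic $(\omega,\mathcal B)$, the probability that at least $\delta N$ rows fail to be $\epsilon$-flat is superexponentially small. A union bound, followed by letting $\epsilon,\delta,\kappa_0$ tend to zero slowly, then gives the proposition.

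**Selecting rows.** Suppose $\delta N$ rows fail, and choose a witnessing target $\chi(n)$ for each. Discard the rows with $\omega_n>2C/\delta$. At least $\delta N/2$ remain, and by (6) they satisfy $R_{nn}\ge r_0=(1+2C/\delta)^{-1}$.

Since $\|R\chi\|\le C_1$, each target witnesses at most $C_1^2/\epsilon^2$ rows. Join two remaining rows $n,n'$ if $\chi(n)=\chi(n')$, or $\chi(n)=e_{n'}$, or $\chi(n')=e_n$. This graph has bounded degree, so it has an independent set containing a constant fraction of the rows.

Apply the paving theorem to the off-diagonal part of $R$ on this set, which has norm at most one. Use $\kappa=\epsilon r_0^2/(4C_1)$. We obtain a set $S$ with $|S|\ge cN$, for a constant $c>0$, such that:

- the targets $\chi(n)$, $n\in S$, are distinct, and none is a basis target $e_m$ with $m\in S$;
- $\|R_{SS}-\mathrm{diag}(R_{SS})\|_{op}\le\kappa$.

It follows that $\|R_{SS}^{-1}\|_{op}\le2/r_0$ and $\|R_{SS}^{-1}-\mathrm{diag}(R_{SS})^{-1}\|_{op}\le\epsilon/(2C_1)$. Let $M$ be the $S\times S$ matrix whose column $m$ is $R_{SS}^{-1}(R\chi(m))_S$. Using $R_{nn}\le1$, we get
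$$\min_n|M_{nn}|\ge\epsilon/2,\qquad\|M\|_F^2\le(2C_1/r_0)^2N.\tag{10}$$

**Decoupling.** Let $U=[N]\setminus S$ and $\Gamma=B\Pi B^T$. Block inversion gives
$$R_{SS}^{-1}(R\chi)_S=\chi_S-\Gamma_{SU}(I+\Gamma_{UU})^{-1}\chi_U=B_Sv_\chi.$$
Here $B_S$ and $B_U$ denote blocks of rows. For $\chi=e_m$ with $m\in U$,
$$v_\chi=-\Pi B_U^T(I+\Gamma_{UU})^{-1}\chi_U.$$
For $\chi=Be_j$, $v_\chi$ is the same expression plus $e_j$. In both cases $v_\chi$ depends only on the datapoints in $U$, and $\|v_\chi\|\le1+\|\chi_U\|$. We have $M_{nm}=\sqrt{\omega_n}\,x_n^Tv_{\chi(m)}$.

Now fix $S$, condition on the datapoints in $U$, and list the vectors $v_\chi$ for all such targets with $\|\chi_U\|\le C_1$. By Lemma 3, the probability that (10) holds for some injective choice of targets is superexponentially small. A union bound over the at most $2^N$ sets $S$ finishes the proof. ∎

## C Proofs from Section 5

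### C.1 Proof of Lemma 2

For either pair $(\omega,\mathcal B)$, let $d$ attain the maximum in (5), and put $b=x_n-\sum_{m\ne n}\omega_m(x_m^Td)x_m$. The optimality condition gives
$$d=\Pi b,\qquad q_n(\omega,\mathcal B)=x_n^Td=\|d\|^2+\sum_{m\ne n}\omega_m(x_m^Td)^2\le1.\tag{11}$$
The Sherman–Morrison formula gives, for $m\ne n$,
$$\sqrt{\omega_m}\,x_m^Td=-\frac{R_{nm}}{\sqrt{\omega_n}R_{nn}},\qquad\text{and hence}\qquad b=\frac{B^TRe_n}{\sqrt{\omega_n}R_{nn}}.$$
For $n\in T$ the denominator is at least $\sqrt{c_0}/(1+\Lambda)$. So flatness gives $|x_m^Td|=O(\eta_N)$ for every $m\ne n$ with $w_m\ge a$. If $\mu>0$, strong flatness gives $s_0\|b\|_\infty\le\epsilon_N$ for large $N$. Finally, (1) implies
$$w_me^{-L|t|}\le\beta_m''(t)\le w_me^{L|t|}.\tag{12}$$

**Lower bound.** Use $(\omega^{lo},\mathcal A^{lo})$, and take $\Delta=sd$ in (4). We have
$$\beta_m(x_m^T\Delta)\le(1+o(1))\,\omega_m^{lo}(x_m^T\Delta)^2/2.$$
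If $w_m\ge a$, this follows from (12) and $x_m^T\Delta=o(1)$. If $w_m<a$, it follows from (12) and $|x_m^T\Delta|\le s_0$.

Also $\rho_j(\Delta_j)=\Delta_j^2/2$. This is clear for $\mu=0$. For $\mu>0$, either $\Delta_j=0$, or $j\in\mathcal A^{lo}$ and $|\Delta_j|\le\epsilon_N<|\hat\theta_j|$. Now (11) gives the lower bound.

**Upper bound.** Use $(\omega^{hi},\mathcal A^{hi})$, and put $t_m=s\,x_m^Td$. We claim that for all $m\ne n$ and all real $t$,
$$\omega_m^{hi}t_mt-\beta_m(t)\le(1+o(1))\,\omega_m^{hi}t_m^2/2.$$
If $w_m<a$, this says that $\beta_m\ge0$. Otherwise $t_m=o(1)$, and (12) shows that the left side is maximized at some $|t|\le2|t_m|$. On that range $\beta_m(t)\ge(1-o(1))w_mt^2/2$, which proves the claim. Therefore
$$\Psi_n(s)\le\sum_j\max_t\{sb_jt-\rho_j(t)\}+\frac{(1+o(1))s^2}2\sum_{m\ne n}\omega_m^{hi}(x_m^Td)^2.$$
For $j\in\mathcal A^{hi}$, we have $b_j=d_j$ and $\rho_j(t)\ge t^2/2$, so the $j$th maximum is at most $s^2d_j^2/2$. For $j\notin\mathcal A^{hi}$, we have $\rho_j(t)\ge(\mu-|u_j|)|t|\ge\epsilon_N|t|$, so it is zero. Now apply (11). ∎

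### C.2 Proof of Proposition 2

We work on the event that $\|X\|_{op}\le C$ and the conclusion of Proposition 1(2) holds. We may assume $\eta=\eta_N\ge1/N$.

**Choice of scales.** Let $\mathrm{gap}_j=\big||u_j|-\mu\big|$. Consider $\tau_i=\eta^{8^{-i}/2}$ for $1\le i\le i_N$, where $i_N\to\infty$ so slowly that $\tau_{i_N}\to0$. The intervals $(\tau_i^8,\tau_i]$ are disjoint, and $D\le CN$. So one of them gives a deterministic $\tau\to0$ with $\eta\le\tau^{16}$ and
$$\mathbb E\,\#\{j:\ \tau^8<\mathrm{gap}_j\le\tau\}=o(N).\tag{13}$$
Set $\epsilon_N=\tau^8$, $\gamma=\tau^4$ and $k=\gamma N$. Then $\eta/\epsilon_N\to0$ and $k\to\infty$.

**Resampling.** Let $S$ contain each index independently with probability $\gamma$. Independently, draw an infinite i.i.d. sequence of fresh observations, and put the first $|S|$ of them in the positions $S$. Primes on $X,x_n,\hat\theta,u,g$ and $\mathrm{gap}$ refer to the new data set. The new data set has the same law as the old one, and each of the two is independent of $S$. In particular, (13) holds for both.

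Put $\Delta\theta=\hat\theta'-\hat\theta$, $\Delta u=u'-u$ and $\Delta z=X\Delta\theta$. Put $\Delta g_m=g_m'-g_m$ for $m\notin S$, and $\Delta g_n=-g_n$ for $n\in S$. Then
$$\Delta u=-X^T\Delta g+t,\qquad t=-\sum_{n\in S}g_n'x_n'.\tag{14}$$

Since $f\ge0$ and $f''\le C$, we have $(f')^2\le2Cf$. Thus $\mathbb E\|g\|^2\le2C\,\mathbb EF(0)=O(N)$, and both $\|g_S\|$ and $\|g'_S\|$ are $O_P(\sqrt k)$. The objective that omits the terms in $S$ is $1$-strongly convex. It has subgradient $-X_S^Tg_S$ at $\hat\theta$ and subgradient $t$ at $\hat\theta'$. Hence $\|\Delta\theta\|\le\|X_S^Tg_S\|+\|t\|$. The bounds on $\|X\|_{op}$, $\|X'\|_{op}$ and $f''$ now give
$$\|t\|+\|\Delta\theta\|+\|\Delta z\|+\|\Delta g\|+\|\Delta u\|=O_P(\sqrt k).\tag{15}$$
None of these quantities depends on $a$.

**Two linear systems.** Let $B=\mathrm{diag}(\sqrt\omega)X$, $\tilde g_m=\Delta g_m/\sqrt{\omega_m}$ and $p=\tilde g-B\Delta\theta$. For $\mathcal B\in\{\mathcal A^{lo},\mathcal A^{hi}\}$, let $r=\Delta\theta-\Pi\Delta u$. By (14), $\tilde g=p+Br+B\Pi(t-B^T\tilde g)$. That is,
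$$\tilde g=R(p+Br+B\Pi t).$$
Let $R^\circ$ be the off-diagonal part of $R$, and put
$$E=R^\circ p+RBr+RB\Pi t.$$
By (6), $p_n=(1+\omega_nq_n(\omega,\mathcal B))(\tilde g_n-E_n)$.

The vectors $p$ and $\tilde g$ are the same for both choices of $\mathcal B$. For $n\in S\cap T$ we have $|\omega_n\tilde g_n|=\sqrt{w_n}|g_n|\ge\delta\sqrt{c_0}$. Subtracting the two expressions for $p_n$ therefore gives
$$q_n(\omega,\mathcal A^{hi})-q_n(\omega,\mathcal A^{lo})\le C_\delta\big(|E_n^{hi}|+|E_n^{lo}|\big),\qquad n\in S\cap T.\tag{16}$$

**The residuals are small off sparse sets.** Let $\mathcal E_1=S\cup\{m:|\Delta z_m|>\tau\}$. By (15), $|\mathcal E_1|=O_P(k/\tau^2)=o_P(N)$. For $m\notin\mathcal E_1$, we have $\Delta g_m=\bar w_m\Delta z_m$ with $|\bar w_m-w_m|\le LC\tau$. Hence $|p_m|\le(a+LC\tau)a^{-1/2}|\Delta z_m|$. So the part of $p$ outside $\mathcal E_1$ has norm at most $(\sqrt a+o(1))\|\Delta z\|$. For fixed $a$, the part on $\mathcal E_1$ has norm $O_P(\sqrt k)$.

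Let $\mathcal E_2$ consist of the $j$ for which $|\Delta u_j|>\tau/2$, or for which $\mathrm{gap}_j$ or $\mathrm{gap}_j'$ lies in $(\epsilon_N,\tau]$. By (13) and (15), $|\mathcal E_2|=o_P(N)$. For $j\notin\mathcal E_2$ and large $N$, there are two cases.

- If $\mathrm{gap}_j>\tau$, then $u_j$ and $u_j'$ lie on the same linear piece of the soft-thresholding map. Its slope there is $1$ if $j\in\mathcal B$ and $0$ otherwise. So $r_j=0$.
- If $\mathrm{gap}_j\le\epsilon_N$, then $\mathrm{gap}_j'\le\epsilon_N+\tau/2\le\tau$, and so $\mathrm{gap}_j'\le\epsilon_N$. Since $\tau<\mu$, both $u_j$ and $u_j'$ are near the same one of $\pm\mu$. So $|r_j|\le|\Delta u_j|\le2\epsilon_N$.

Thus the part of $r$ outside $\mathcal E_2$ has norm at most $2\epsilon_N\sqrt D=o(\sqrt k)$. The part on $\mathcal E_2$ has norm $O_P(\sqrt k)$.

**Bounding $E$ on random rows.** Let $\mathcal I$ be the set of rows that are strongly $\eta$-flat for both $(\omega,\mathcal A^{lo})$ and $(\omega,\mathcal A^{hi})$. It omits $o(N)$ rows. Let $M$ be one of $R^\circ$, $RB$ and $RB\Pi$, with the rows outside $\mathcal I$ set to zero. Then $M$ is independent of $S$, its entries are at most $\eta$ in absolute value, and $\|M\|_{op}\le C^2$.

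For the small parts of $p$ and $r$, we use $\sum_{n\in S}|(Mv)_n|\le C^2\sqrt{|S|}\,\|v\|$. Their total contribution is at most $C^2\sqrt{a|S|}\,\|\Delta z\|+o_P(k)$.

The remaining parts depend on $S$, so we bound them uniformly. Let $\xi_n$ equal $1_{n\in S}$ times an independent random sign. Let $\mathcal U$ be a subset of the unit ball that does not depend on $S$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E_S\sup_{v\in\mathcal U}\sum_{n\in S}|(Mv)_n|\le\gamma C^2\sqrt N+4\,\mathbb E_\xi\sup_{v\in\mathcal U}|\xi^TMv|.\tag{17}$$
The first term is $o(\sqrt k)$. So is the second, for each of the following two sets.

- Let $\mathcal U$ consist of the unit vectors with at most $\kappa N$ nonzero entries, where $\kappa\to0$. By Hölder's inequality, the supremum is at most $(\kappa N)^{1/4}\|M^T\xi\|_4$. Each of the $O(N)$ coordinates satisfies $\mathbb E(M^T\xi)_j^4\le3\gamma^2C^8+\gamma\eta^2C^4=O(\gamma^2)$. So the expected supremum is $O(\kappa^{1/4}\sqrt k)$.
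- Let $M=RB\Pi$, and let $\mathcal U$ be the unit ball of the span of the first $\lceil2k\rceil$ fresh covariate vectors. The expected supremum is at most $C^2\sqrt{\gamma\lceil2k\rceil}$.

Choose $\kappa\to0$ so that $|\mathcal E_1|,|\mathcal E_2|\le\kappa N$ with probability tending to one. With probability tending to one, $t$ also lies in the span above. The sparse parts of $p$ and $r$, and the vector $t$, all have norm $O_P(\sqrt k)$. By (17), they contribute $o_P(k)$. Altogether,
$$\sum_{n\in S\cap\mathcal I}|E_n|\le C^2\sqrt{a|S|}\,\|\Delta z\|+o_P(k).$$

**Conclusion.** The left side of (16) lies in $[0,1]$ and does not depend on $S$. So its sum over $S\cap\mathcal I\cap T$ equals $\gamma$ times its sum over $\mathcal I\cap T$, up to an error $O_P(\sqrt k)$. Sum (16) over $S\cap\mathcal I\cap T$ and divide by $k$. This proves the proposition, with $\Xi_N=C_\delta\sqrt{|S|}\,\|\Delta z\|/k$. ∎

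## D Proof of Proposition 3

**Choice of a subspace.** Since LRO fails, there is $c>0$ such that, along a subsequence,
$$\inf_V\Big\{\frac{\dim V}N+\mathbb E\max_{m\ge2}|x_m^Tx_1^\perp|\Big\}\ge5c.$$
Let $t_N(M)$ be the sum of the eigenvalues of $\mathbb E[xx^T]$ that exceed $M/N$. Pass to a further subsequence on which $t_N(M)\to t(M)$ for every positive integer $M$. Choose $M_N\to\infty$ so slowly that $t_N(M_N)\to\lim_Mt(M)$. From now on, $N$ runs along this subsequence.

Let $V$ be spanned by the eigenvectors with eigenvalue above $M_N/N$. Then $\dim V=o(N)$, and so for large $N$,
$$\Pr\big(\max_{m\ge2}|x_m^Tx_1^\perp|\ge2c\big)\ge2c.\tag{18}$$
Given $\eta>0$, choose an integer $M$ with $t(M)<\lim t+\eta$. Split $x^\perp=x^{lo}+x^{mid}$ according to whether the eigenvalue is at most $M/N$. For large $N$,
$$\mathbb E\|x^{mid}\|^2\le\eta,\qquad\mathbb E[x^{lo}x^{lo\,T}]\preceq(M/N)I.$$
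Let $\Gamma$ be the Gram matrix of the $x_n^{lo}$. Given $x_1$, the sum $\sum_{m\ge2}\Gamma_{1m}^2$ has independent terms in $[0,1]$ and mean at most $M$. Hence
$$\mathbb E\|\Gamma\|_F^2\le(1+M)N,\qquad\mathbb E\Big(\sum_{m\ge2}\Gamma_{1m}^2\Big)^2\le(1+M)^2.\tag{19}$$
Call a random variable $\Xi$ *negligible* if $\lim_{\lambda\to\infty}\limsup_N\Pr(|\Xi|>\epsilon)=0$ for every $\epsilon>0$. Below, $\lambda\ge4$ and $C$ denotes an absolute constant.

**The fit.** We have $f(z,y)=\log2+\log\cosh(z/2)-(y-\frac12)z$. So $F(\hat\theta)\le F(0)$ gives
$$\sum_m\log\cosh(z_m/2)\le\frac1{2\lambda}\Big\|\sum_m(y_m-\tfrac12)x_m\Big\|^2.$$
The right side has mean at most $N/(8\lambda)$. Thus $Z=\{m:|z_m|>1/2\}$ satisfies $\mathbb E|Z|\le CN/\lambda$. Outside $Z$ we have $1/5\le w_m\le1/4$.

By exchangeability, the Cauchy–Schwarz inequality and (19),
$$\mathbb E\sum_{m\in Z,\,m\ge2}\Gamma_{1m}^2=\mathbb E\Big[1_{1\in Z}\sum_{m\ge2}\Gamma_{1m}^2\Big]\le(1+M)\sqrt{C/\lambda}.$$
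Also $|x_m^Tx_1^\perp|\le|\Gamma_{1m}|+\|x_1^{mid}\|$. As $\eta$ is arbitrary,
$$\max_{m\in Z,\,m\ge2}|x_m^Tx_1^\perp|\quad\text{is negligible.}\tag{20}$$

Let $W=\mathrm{diag}(w)$, $P=W^{1/2}XH^{-1}X^TW^{1/2}$ and $\tilde x_n=\lambda H^{-1}x_n$. Then $0\preceq P\preceq I$, $P_{nn}\le1/\lambda$, and
$$\sqrt{w_n}\,(\tilde x_n-x_n)=-X^TW^{1/2}Pe_n.$$
Projecting this identity onto $V^\perp$ gives
$$\sum_nw_n\|\tilde x_n^\perp-x_n^\perp\|^2\le\sum_n\|x_n^{mid}\|^2+\|\Gamma\|_F\|P^2\|_F,\qquad\|P^2\|_F\le\sqrt{N/\lambda}.$$
Also $\sum_nw_n\tilde x_n\tilde x_n^T\preceq\lambda I$, so the components in $V$ satisfy $\sum_nw_n\|\tilde x_n-\tilde x_n^\perp\|^2\le\lambda\dim V$. By (19) and exchangeability,
$$\limsup_N\mathbb E\big[w_1\|\tilde x_1-x_1^\perp\|^2\big]\le\eta+\sqrt{(1+M)/\lambda}.$$
Since $\Pr(1\in Z)\le C/\lambda$, it follows that
$$\|\tilde x_1-x_1^\perp\|\quad\text{is negligible.}\tag{21}$$

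**The response curve.** Let $\theta(s)$ minimize $F_{\setminus1}(\theta)-s\,x_1^T\theta$, and put $\zeta(s)=x_1^T\theta(s)$. The function $\zeta$ does not depend on $y_1$. The full fit is $\theta(s_*)$, where $s_*=-g_1\in(-1,1)$. We have $\mathrm{LOO}_1=\zeta(0)$ and $\mathrm{NS}_1=\zeta(s_*)-s_*\zeta'(s_*)$. Therefore
$$\mathrm{NS}_1-\mathrm{LOO}_1=-s_*^2\,\varphi(s_*),\qquad\varphi(s)=\int_0^1t\,\zeta''(st)\,dt.\tag{22}$$

In the rest of the proof, sums and maxima run over $m\ge2$, and derivatives of the loss of point $m$ are evaluated at $z_m(s)=x_m^T\theta(s)$. Dots denote derivatives in $s$. Put $H_s=\lambda I+\sum w_mx_mx_m^T$ and $v=\sum f_m'''\dot z_m^2x_m$. Differentiating the optimality condition gives
$$\dot z_m=x_m^TH_s^{-1}x_1,\qquad\ddot z_m=-x_m^TH_s^{-1}v,\qquad\zeta''=-\sum f_m'''\dot z_m^3.$$
The logistic loss satisfies $f''''=f''(1-6f'')$. Hence
$$\zeta'''=\Theta+3v^TH_s^{-1}v\ge\Theta,\qquad\Theta=\sum w_m(6w_m-1)\dot z_m^4.$$

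Let $Y=\sum w_m\dot z_m^4$. We have $|\dot z_m|\le1/\lambda$ and $|f_m'''|\le w_m$. So $|\dot w_m|\le w_m/\lambda$ and $\sum w_m\ddot z_m^2\le v^TH_s^{-1}v\le Y$. By the Cauchy–Schwarz inequality,
$$|\dot Y|\le5Y/\lambda,\qquad|\dot\Theta|\le6Y/\lambda.\tag{23}$$

**A lower bound at $s_*$.** At $s=s_*$ we have $\lambda\dot z_m=x_m^T\tilde x_1/(1-P_{11})$. By (21), $\max_m|\lambda\dot z_m-x_m^Tx_1^\perp|$ is negligible.

Let $Y_Z$ be the part of $Y(s_*)$ that comes from $m\in Z$. We have $w_1w_m\dot z_m^2\le2P_{1m}^2$, and
$$\mathbb E\sum_{m\in Z}P_{1m}^2\le\frac{\mathbb E|Z|}{\lambda N}\le\frac C{\lambda^2}$$
by exchangeability and $(P^2)_{mm}\le1/\lambda$. When $1\notin Z$,
$$\lambda^4Y_Z\le\max_{m\in Z}(\lambda\dot z_m)^2\cdot10\lambda^2\sum_{m\in Z}P_{1m}^2.$$
The first factor is negligible by (20), and the second has bounded mean. So $\lambda^4Y_Z$ is negligible.

Combine these facts with (18) and (20). For every sufficiently large $\lambda$, and then all large $N$, the following hold together with probability at least $c$:

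- $1\notin Z$;
- some $m\notin Z$ has $|\dot z_m|\ge c/\lambda$, so that $Y(s_*)\ge c^4/(5\lambda^4)$;
- $Y_Z\le Y(s_*)/36$.

On this event, $\Theta(s_*)\ge(Y(s_*)-Y_Z)/5-Y_Z\ge Y(s_*)/6$. By (23), for large $\lambda$ and all $|s|\le1$,
$$\Theta(s)\ge Y(s_*)\big(1/6-12e^{10/\lambda}/\lambda\big)\ge Y(s_*)/7.$$
Also $|\zeta(s)|\le1/2+2/\lambda\le1$. Thus, with $\kappa=c^4/(35\lambda^4)$, the event
$$\{\zeta'''\ge\kappa\text{ and }|\zeta|\le1\text{ on }[-1,1]\}$$
has probability at least $c$.

**Conclusion.** This last event does not involve $y_1$. On it, let $s_1$ and $s_0$ be the values of $s_*$ for $y_1=1$ and $y_1=0$. Since $|\zeta|\le1$, we have $s_1\ge1/4$ and $s_0\le-1/4$. Since $\varphi'\ge\kappa/3$, one of $|\varphi(s_0)|$ and $|\varphi(s_1)|$ is at least $\kappa/12$. By (22), $|\mathrm{NS}_1-\mathrm{LOO}_1|\ge\kappa/192$ with probability at least $c/2$. Exchangeability gives $\mathbb E\,\mathrm{err}(\mathrm{NS})\ge c\kappa/384$ for all large $N$ in the subsequence. ∎

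## E Remaining proofs

**Corollary 2.** Suppose the covariates are ALR. Then they are LRO, so (d) holds for NS. In the notation of Section 5, $|\mathrm{NS}_n-\mathrm{IJ}_n|\le|g_n|\,q_n(w,[D])$. It thus suffices to show that $\frac1N\sum_{n\in T}q_n(w,[D])\to0$ uniformly, for each $\delta$.

Let $\omega=c_01_T$, so that $\omega\le w$, and let $R=R(\omega,[D])$. By monotonicity and (6), $q_n(w,[D])\le(1+1/c_0)(1-R_{nn})$ for $n\in T$. Removing the components in $V_N$ changes $R$ by a matrix of rank at most $\dim V_N$ and norm at most one. Hence
$$\operatorname{tr}(I-R)\le\dim V_N+c_0\sum_n\|x_n^\perp\|^2=o_P(N),$$
which gives the claim.

Conversely, for ridge regression $|\mathrm{IJ}_1-\mathrm{LOO}_1|=Q_1^2\,|y_1-\mathrm{LOO}_1|$. Neither $Q_1$ nor $\mathrm{LOO}_1$ depends on $y_1$, and one of the two values of $y_1$ makes the last factor at least one. So consistency forces $Q_1\to0$ in probability.

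Let $A=\lambda(\lambda I+\sum_{m\ge2}x_mx_m^T)^{-1}$. Then $x_1^TAx_1=\lambda Q_1/(1-Q_1)$ is at most one and tends to zero in mean. Fix $\eta\to0$ and a realization of $A$ with $\mathbb E[x^TAx]\le\eta^2$. Let $V$ be spanned by its eigenvectors with eigenvalue below $\eta$. As in Appendix B.1, $\dim V=o(N)$. Moreover $\mathbb E\|x^\perp\|^2\le\eta$. So the covariates are ALR. ∎

**Sparse rows.** For $\|v\|\le1$,
$$\mathbb E(v^Tx)^4\le\frac3{k^2}\,\mathbb E\Big(\sum_{j\in\mathrm{supp}(x)}v_j^2\Big)^2\le\frac3{kD}+\frac3{D^2}.$$
So (9) holds if $k\to\infty$.

Otherwise $k$ is constant along a subsequence. Suppose (b) holds. The squared lengths of the projections of $e_1,\dots,e_D$ onto $V_N$ sum to $o(D)$. Also $\sum_j\Pr(x\notin G_N,\ j\in\mathrm{supp}(x))=o(1)$. So for large $N$, some $j$ satisfies both
$$\|e_j-e_j^\perp\|\le\frac1{2\sqrt k},\qquad\Pr(x\in G_N,\ j\in\mathrm{supp}(x))\ge\frac k{2D}.$$
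On the latter event, $|x^Te_j^\perp|\ge1/(2\sqrt k)$. This contradicts (b). ∎

**Admissible losses.** In each case below, $|f'''|\le2f''$, and the stated facts give the second part of (1).

- *Squared loss.* Take $h=1+y^2$. Here $f''=1$ and $|f'|=\sqrt{2f}$.
- *Logistic loss* with $y\in\{0,1\}$. Take $h=1$. Here $f''\le1/4$ and $|f'|/f''=e^f$.
- *Log-cosh loss*, $f=\log\cosh(z-y)$. Take $h=1+|y|$. Here $f''\le1$ and $|f'|/f''\le e^{2f}$.
- *Poisson loss*, $f=e^z-yz+\log y!$ with integer $y\ge0$. Take $h=1+y^2$. Here $f''=e^z\le2f+4y^2$ and $\log(1+|f'|/f'')\le\log(2+ye^{-z})\le\log(2+y)+f$.
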